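\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Weak-Recovery Thresholds in Node-Private\\ Block Models via a Fading Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that differential privacy (DP) does not move the threshold for weak recovery in sparse stochastic block models. For every $\epsilon>0$ and every model above the Kesten--Stigum threshold, a pure $\epsilon$-node-private algorithm finds a partition correlated with the communities, and it runs in polynomial time on every input. Without a time limit, private recovery is possible down to the information-theoretic threshold. For $\epsilon\le1$ the advantage over random guessing is of order $\epsilon$, which is optimal even under edge privacy.
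\end{abstract}

\section{Introduction}

Inferring node labels from a sparse network is a basic task in graph learning, and the stochastic block model (SBM) is its standard testbed. When the average degree is constant, one can only hope for \emph{weak recovery}, meaning a partition that is correlated with the hidden communities. This task has a phase transition, predicted in~\cite{dkmz}. Efficient algorithms succeed above the Kesten--Stigum (KS) threshold~\cite{massoulie,mns18,blm,as}. For two symmetric communities, no algorithm succeeds at or below it~\cite{mns15}. With many communities, exponential-time algorithms go strictly further~\cite{as,bmnn}.

The edges of a network are often confidential, which has led to much work on community detection under DP~\cite{dmns}. Under edge privacy, exact recovery is known for degrees that are at least logarithmic~\cite{mnvt,chen,cekkl}. At constant degree, Chen et al.~\cite{chen} obtain partial recovery when the signal-to-noise ratio exceeds a large constant and $\epsilon$ is large enough in terms of the model. Polynomial-time partial recovery under pure DP was obtained recently in~\cite{pure}. Work on node privacy concerns vanishing error, for which $\epsilon$ must grow with the graph~\cite{kz,mdfl,mklz}.

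To our knowledge, it has remained open whether a private algorithm with a small budget can reach the non-private threshold, even for two communities and with unlimited time. The usual tools do not decide this. The guarantee of the exponential mechanism~\cite{mt} over $2^n$ labelings loses order $n/\epsilon$ in score, while the signal in a sparse graph is only of order $n$. Recovery near the KS threshold tolerates a small fraction of corruptions~\cite{ddns,ddhs,mrw}, but the reductions from robustness to privacy~\cite{hkmn,auz} pay the same entropy cost. Their guarantees then require a large $\epsilon$. We avoid this cost by releasing only a faint copy of a good labeling.

We make three contributions.
\begin{enumerate}
\item \textbf{A mechanism with no entropy cost.} For any score of bounded sensitivity on $[-1,1]^n$, we privately release signs whose linear statistics are those of a near-maximizer, scaled by a factor of order $\epsilon$.
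\item \textbf{Private recovery at both thresholds.} For every $\epsilon>0$, pure node privacy is compatible with polynomial-time weak recovery everywhere above the KS threshold. With unlimited time it is compatible with weak recovery everywhere above the information-theoretic threshold. Both results allow any fixed number of communities.
\item \textbf{The optimal privacy--utility trade-off.} Our algorithms have advantage $\Omega(\epsilon)$ for $\epsilon\le1$, and every $\epsilon$-edge-private algorithm has advantage $O(\epsilon+n^{-1/2})$.
\end{enumerate}

\section{Preliminaries and problem setup}

\subsection{Stochastic block models}
Fix $k\ge2$, a probability vector $\pi\in\R^k$, and a symmetric matrix $Q\in\R^{k\times k}$, both with positive entries. In $\SBM(\pi,Q)$, the labels $\sigma_1,\dots,\sigma_n$ are independent with law $\pi$. Given the labels, each pair $uv$ is an edge of $G=([n],E)$ independently with probability $Q_{\sigma_u\sigma_v}/n$. The parameters $(\pi,Q)$ are public, and constants may depend on them. We write w.h.p.\ for probability $1-o(1)$ as $n\to\infty$.

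Community $a$ has limiting mean degree $d_a=\sum_bQ_{ab}\pi_b$. The model is \emph{degree-balanced} if all $d_a$ equal one number $d$. This is the hard case, since otherwise the degrees already carry information about the labels. In a degree-balanced model, $Q\,\mathrm{diag}(\pi)$ has real eigenvalues $d=\mu_1>|\mu_2|\ge\dots\ge|\mu_k|$. We choose right eigenvectors $g_1\equiv1,g_2,\dots,g_k$ that are orthonormal in $L^2(\pi)$. The model is \emph{above the KS threshold} if $\mu_2^2>d$, which forces $d>1$.

\subsection{Differential privacy}
\begin{definition}[Neighboring Graphs]
Two graphs on $[n]$ are \emph{edge neighbors} if they differ in one edge. They are \emph{node neighbors} if all the edges in which they differ contain one common vertex.
\end{definition}

\begin{definition}[Edge and Node Privacy]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-edge-private, or $(\epsilon,\delta)$-node-private, if
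\[
\Prob(\mathcal A(G)\in S)\le e^\epsilon\,\Prob(\mathcal A(G')\in S)+\delta
\]
for every set $S$ and all edge neighbors, or all node neighbors, $G,G'$. We omit $\delta$ when it is zero.
\end{definition}

Node privacy implies edge privacy. Both are required for all graphs, whether or not they come from the model.

\subsection{Weak recovery}
Let $f_a\in[-1,1]^n$ have entries $\mathbf 1\{\sigma_v=a\}-\pi_a$. The \emph{advantage} of $z\in[-1,1]^n$ is
\[
\adv(z,\sigma)=\max_{a\in[k]}\frac{|\ip z{f_a}|}{n}.
\]
An estimator $s\in\{\pm1\}^n$ achieves \emph{weak recovery} if $\adv(s,\sigma)\ge c$ w.h.p.\ for a constant $c>0$. Equivalently, it splits some two communities in proportions that differ by a constant, as in~\cite{as}. For $\pi=(\frac12,\frac12)$, the misclassification rate of $s$, up to a global sign, is exactly $\frac12-\adv(s,\sigma)$.

\subsection{Known results}
We use the following facts.

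\smallskip\noindent\textbf{(F1) Local limit} (see~\cite{bjr,blm}). Consider a function of the labeled radius-$R$ neighborhood of a vertex, with $R$ fixed, that is bounded by a polynomial in the size of the neighborhood. Its average over the vertices of $G$ converges in probability to its expectation at the root of a Galton--Watson tree. The root label has law $\pi$, and a vertex labeled $a$ has independent $\mathrm{Poisson}(Q_{ab}\pi_b)$ numbers of children labeled $b$. The polynomial bound is allowed because neighborhood sizes have bounded moments of all orders.

\smallskip\noindent\textbf{(F2) Non-backtracking spectrum} (\cite[Theorem 4]{blm}). Let $B$ be the non-backtracking matrix of a degree-balanced model with $d>1$. W.h.p.\ $B$ has one eigenvalue $\mu_i+o(1)$ for each $i$ with $\mu_i^2>d$, and all its other eigenvalues have modulus at most $\sqrt d+o(1)$.

\smallskip\noindent\textbf{(F3) Ihara--Bass identity}~\cite{bass}. For a graph with adjacency matrix $A$ and degree matrix $D$, let $H_t=I-tA+t^2(D-I)$. Then $\det(I-tB)=(1-t^2)^{|E|-n}\det H_t$ for $|t|<1$.

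\smallskip\noindent\textbf{(F4) Log-concave sampling}~\cite{ak,lv}. Let $F$ be a concave, $\mathrm{poly}(n)$-Lipschitz function on $\R^n$, given by an evaluation oracle, with $F(x)\le F(0)+\mathrm{poly}(n)-\norm x_2$. In time $\mathrm{poly}(n,1/u,\log(1/\zeta))$, one can sample the density proportional to $e^F$ within total variation $\zeta$. In the same time one can estimate $\int e^F$ within a factor $e^{\pm u}$, with failure probability at most $\zeta$.

\section{Fading mechanism}

Let $Z\subseteq[-1,1]^n$ be compact and nonempty. A \emph{score} assigns to every graph $G$ an upper semicontinuous function $W_G:Z\to\R$, such that $|W_G(z)-W_{G'}(z)|\le1$ for all $z$ and all node neighbors $G,G'$.

For $T\ge1$, let $h$ be the Huber function: $h(u)=u^2/2$ if $|u|\le T$, and $h(u)=T|u|-T^2/2$ otherwise. Its derivative $h'$ clips its argument to $[-T,T]$. Put $V(x)=\sum_vh(x_v)$. Given a tolerance $\tau\in(0,1]$, fix $T=T(\tau)$ so large that the density proportional to $e^{-h}$ gives mass at most $\tau/8$ to $\{|u|>T-1\}$. For $\epsilon\in(0,1]$, set
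\[
\beta=\frac{\tau^2\epsilon}{128\,T},\qquad \rho=\frac\beta T,
\]
and define
\begin{equation}\label{eq:F}
F_G(x)=\max_{z\in Z}\Big[\frac\epsilon2W_G(z)-V(x-\beta z)\Big].
\end{equation}

\begin{algorithm}[ht]
\caption{Fading mechanism}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} graph $G$, score $W$, budget $\epsilon$, tolerance $\tau$.
\State \textbf{Output:} private labeling $s\in\{\pm1\}^n$.
\State Draw $x\in\R^n$ from the density $\nu_G\propto e^{F_G}$.
\State Given $x$, draw independent signs $s_v$ with means $h'(x_v)/T$.
\State \textbf{return} $s$
\end{algorithmic}
\end{algorithm}

Let $z(x)$ be the lexicographically first maximizer in~\eqref{eq:F}. It is used only in the analysis. Since~\eqref{eq:F} takes a maximum over $z$, poor labelings gain nothing from being numerous. Maximizing over nearby points before exponentiating also occurs in the smoothed inverse sensitivity mechanism of Asi and Duchi~\cite{ad}. Here the perturbation $x-\beta z(x)$ is much larger than the signal $\beta z(x)$, and the point of the analysis is that it averages out in every fixed direction.

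Our scores are built from degree-capped sums, a weighted form of the flow extension of Kasiviswanathan et al.~\cite{knrs}. For $\Delta\ge1$ and nonnegative costs $c_e$ on pairs of vertices, let
\[
\Lambda_G(c)=\max\Big\{\sum_{e\in E}w_ec_e:\ 0\le w_e\le1,\ \ \sum_{e\ni v}w_e\le\Delta\text{ for all }v\Big\}.
\]

\begin{lemma}[Degree-Capped Sums]\label{lem:cap}
The function $\Lambda_G$ is convex. For costs in $[0,C]$, it changes by at most $C\Delta$ between node neighbors. For every $\xi>0$ there is a constant $\Delta$ such that w.h.p., for all costs in $[0,C]$,
\[
0\le\sum_{e\in E}c_e-\Lambda_G(c)\le C\xi n .
\]
\end{lemma}
\begin{proof}
A maximum of linear functions is convex. Let $G-v$ be $G$ with the edges at $v$ deleted. Then $\Lambda_{G-v}\le\Lambda_G\le\Lambda_{G-v}+C\Delta$, which gives the second claim. For the last claim, put $w_e=1$ if both endpoints have degree at most $\Delta$, and $w_e=0$ otherwise. This discards at most $\sum_v\deg(v)\mathbf 1\{\deg(v)>\Delta\}$ edges. By (F1), that number is at most $\xi n$ w.h.p.\ once $\Delta$ is large.
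\end{proof}

\section{Theoretical results}

Theorem~\ref{thm:fade} analyzes the mechanism for an arbitrary score. Theorems~\ref{thm:ks} and~\ref{thm:it} apply it at the two thresholds, and Theorem~\ref{thm:upper} is the matching limit on accuracy. In Theorems~\ref{thm:ks} and~\ref{thm:it}, the budget $\epsilon\in(0,1]$ may be constant or may decrease with $n$, provided that $\epsilon\sqrt n\to\infty$.

\begin{theorem}[Private Release of a Faded Maximizer]\label{thm:fade}
Algorithm~\ref{alg} is $\epsilon$-node-private. For every $G$ and $x$,
\begin{equation}\label{eq:near}
W_G(z(x))\ge\max_ZW_G-\tau n .
\end{equation}
For every $G$ and every fixed $f\in[-1,1]^n$,
\begin{equation}\label{eq:copy}
\Prob\big(|\ip{s-\rho z(x)}{f}|>\tau\rho n\big)\le5\exp(-\tau^2\rho^2n/32).
\end{equation}
\end{theorem}

\begin{theorem}[Efficient Private Recovery above the KS Threshold]\label{thm:ks}
Let $\SBM(\pi,Q)$ be degree-balanced with $\mu_2^2>d$. There are constants $c,C>0$, depending only on $(\pi,Q)$, and an $\epsilon$-node-private algorithm that runs in time $O(n^C)$ on every graph and satisfies $\adv(s,\sigma)\ge c\,\epsilon$ w.h.p.
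\end{theorem}

\begin{theorem}[Private Recovery above the Information-Theoretic Threshold]\label{thm:it}
Let $Q$ be invertible. Suppose that some estimator achieves weak recovery in $\SBM(\pi,pQ)$ for some $p\in(0,1)$. Then there are a constant $c>0$, independent of $\epsilon$, and an $\epsilon$-node-private estimator with $\adv(s,\sigma)\ge c\,\epsilon$ w.h.p.\ in $\SBM(\pi,Q)$.
\end{theorem}

\begin{remark}
Consider the family $\SBM(\pi,rQ)$, $r>0$, with $Q$ invertible. By Theorem~\ref{thm:it}, the infimum of the values of $r$ that allow weak recovery is the same with and without privacy, for every fixed $\epsilon>0$. This holds even when the value of the infimum is unknown.
\end{remark}

\begin{theorem}[Privacy--Utility Trade-off]\label{thm:upper}
For every $(\pi,Q)$ there is a constant $C$ such that every $(\epsilon,\delta)$-edge-private estimator with $\epsilon\le1$ satisfies
\[
\E\,\adv(s,\sigma)^2\le C(\epsilon^2+\delta+1/n).
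\]
\end{theorem}

\begin{remark}
Take two symmetric communities with edge probabilities $q_{\rm in}/n$ and $q_{\rm out}/n$, and fix $\epsilon\in(0,1]$. Together with~\cite{mns15}, our results show that $\epsilon$-private weak recovery is possible if and only if
\[
(q_{\rm in}-q_{\rm out})^2>2(q_{\rm in}+q_{\rm out}).
\]
In that case the best misclassification rate is $\frac12-\Theta(\epsilon)$, and this order is attained in polynomial time. The statement is the same for edge and node privacy.
\end{remark}

\section{Proof of Theorem~\ref{thm:fade}}

Between node neighbors, $F_G$ changes by at most $\epsilon/2$ at every point. Hence $\nu_G$ changes by a factor of at most $e^\epsilon$. The signs depend on $G$ only through $x$, so the algorithm is private.

Since $h$ is $T$-Lipschitz,
\begin{equation}\label{eq:lip}
|V(x-\beta z)-V(x)|\le T\beta n\qquad(z\in[-1,1]^n).
\end{equation}
Comparing $z(x)$ with a maximizer of $W_G$ gives $\max W_G-W_G(z(x))\le4T\beta n/\epsilon\le\tau n$. This is~\eqref{eq:near}. We prove~\eqref{eq:copy} in three steps.

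\smallskip\noindent\emph{The perturbation averages out.} Let $m(x)=\ip{h'(x-\beta z(x))}{f}$, with $h'$ applied entrywise, and let $r=\tau\beta/4$. Use $z(x)$ as a candidate in the maximum that defines $F_G(x-rf)$. Since $h'$ is $1$-Lipschitz,
\[
F_G(x-rf)\ge F_G(x)+r\,m(x)-r^2n/2 .
\]
On the set $\{m\ge rn\}$ we therefore have $\nu_G(x)\le e^{-r^2n/2}\nu_G(x-rf)$. Integrate over this set, and repeat the argument with $-f$. This gives
\begin{equation}\label{eq:shift}
\Prob\big(|m(x)|\ge\tau\beta n/4\big)\le2e^{-\tau^2\beta^2n/32}.
\end{equation}

\smallskip\noindent\emph{Few coordinates are clipped.} Let $N(x)=|\{v:|x_v|>T-1\}|$, and let $\nu_0\propto e^{-V}$. By the choice of $T$ and Hoeffding's inequality, $\nu_0(N\ge\tau n/4)\le e^{-\tau^2n/32}$. By~\eqref{eq:lip}, $F_G+V$ is within $T\beta n$ of a constant. Thus $\nu_G\le e^{2T\beta n}\nu_0\le e^{\tau^2n/64}\nu_0$, and
\begin{equation}\label{eq:clip}
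\Prob\big(N(x)\ge\tau n/4\big)\le e^{-\tau^2n/64}.
\end{equation}
The difference $h'(x_v)-h'(x_v-\beta z_v)$ lies between $0$ and $\beta z_v$, and it equals $\beta z_v$ when $|x_v|\le T-1$. Outside the events in~\eqref{eq:shift} and~\eqref{eq:clip}, it follows that
\[
|\ip{h'(x)-\beta z(x)}{f}|\le|m(x)|+\beta N(x)\le\tau\beta n/2 .
\]

\smallskip\noindent\emph{Rounding.} By Hoeffding's inequality, $|\ip{s-h'(x)/T}{f}|\le\tau\rho n/2$ except with probability $2e^{-\tau^2\rho^2n/8}$. Divide the preceding display by $T$ and add the two bounds. Since $\rho\le\beta\le1/128$, the three failure probabilities sum to at most the right side of~\eqref{eq:copy}. \qed

\smallskip
In the block model, we may condition on $(G,\sigma)$ and apply~\eqref{eq:copy} to $f_1,\dots,f_k$. If $\tau$ is constant and $\epsilon\sqrt n\to\infty$, then w.h.p.
\begin{equation}\label{eq:transfer}
\adv(s,\sigma)\ge\rho\,\big(\adv(z(x),\sigma)-\tau\big).
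\end{equation}
Here $\rho$ is a constant multiple of $\epsilon$. It remains to find scores whose near-maximizers have constant advantage.

\section{Proof of Theorem~\ref{thm:ks}}

Choose $t$ with the sign of $\mu_2$, such that $\sqrt d<1/|t|<|\mu_2|$ and $1/t\notin\{\mu_1,\dots,\mu_k\}$. Write $H=H_t$ and $\phi_i=(g_i(\sigma_v))_v$, and define
\[
K=H+\frac dn\mathbf 1\mathbf 1^\top,\qquad P=\frac dn\sum_{i\ge2}\phi_i\phi_i^\top .
\]
For $i\ge2$ we have $\phi_i=\sum_ag_i(a)f_a$, because $g_i$ has mean zero under $\pi$. Hence there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:P}
\tr P\le C_1,\qquad z^\top Pz\le C_1n\,\adv(z,\sigma)^2\quad(z\in[-1,1]^n).
\end{equation}

\subsection{A spectral certificate}
The matrix $H$ is the Bethe Hessian~\cite{skz}. Counting its negative eigenvalues through (F3), and testing it on locally averaged labels, follows Mohanty, Raghavendra and Wu~\cite{mrw}. We prove the form that we need.

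\begin{lemma}[Negative Directions Are Informative]\label{lem:cert}
There is a constant $c_0\in(0,1]$ such that, for every fixed $\xi>0$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] $K\succeq-P-\xi I$.
\item[(ii)] Some $z\in[-1,1]^n$ has $z^\top Kz\le-c_0n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal I=\{i:t\mu_i>1\}$, so that $2\in\mathcal I$.

\smallskip\noindent\emph{Counting negative eigenvalues.} The ordered eigenvalues of $H_r$ are continuous in $r$, and $H_0=I$. Each one that is negative at $r=t$ therefore vanishes at some $r$ strictly between $0$ and $t$. At such a point, $\det H_r$ vanishes to order at least $\dim\ker H_r$. By (F3), $1/r$ is then an eigenvalue of $B$ with at least that algebraic multiplicity. By (F2), $H$ has at most $|\mathcal I|$ negative eigenvalues w.h.p.

\smallskip\noindent\emph{Test vectors.} Let $A_\ell$ count non-backtracking walks of length $\ell$, so $A_0=I$ and $A_1=A$. For $\ell\ge1$,
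\[
AA_\ell=A_{\ell+1}+(D-I)A_{\ell-1}+\mathbf 1\{\ell=1\}I .
\]
For $R\ge1$, the sum $S_R=\sum_{\ell=0}^Rt^\ell A_\ell$ thus satisfies
\[
HS_R=(1-t^2)I-t^{R+1}A_{R+1}+t^{R+2}(D-I)A_R .
\]
Fix $R\ge2$. For $i\in\mathcal I$, put $\eta_{i,0}=\phi_i$ and $\eta_{i,\ell}=(A_\ell-\mu_iA_{\ell-1})\phi_i$, and let
\[
\psi_i=\sum_{\ell=0}^Rt^\ell\eta_{i,\ell}=(S_R-t\mu_iS_{R-1})\phi_i .
\]
With $\Gamma_i=(1-t^2)(t\mu_i-1)\in(0,d]$, we obtain
\begin{equation}\label{eq:Hpsi}
H\psi_i=-\Gamma_i\phi_i-t^{R+1}\eta_{i,R+1}+t^{R+2}(D-I)\eta_{i,R}.
\end{equation}

On the tree in (F1), let $N_\ell$ be the size of generation $\ell$, and let $Y_\ell$ be the sum of $g_i$ over its labels. For $\ell\ge1$, the root entry of $\eta_{i,\ell}$ is $Y_\ell-\mu_iY_{\ell-1}$. Given generations $0,\dots,\ell-1$, this entry has mean zero and variance at most $d\norm{g_i}_\infty^2N_{\ell-1}$. In particular, it is uncorrelated with every function of the root label. Also $\E N_\ell=d^\ell$ and $\E[(N_1-1)^2N_{R-1}]=O(d^R)$. By (F1), w.h.p.\ we have
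\[
\norm{\eta_{i,\ell}}_2^2=O(d^\ell n),\qquad
\norm{(D-I)\eta_{i,R}}_2^2=O(d^Rn),\qquad
\frac{\ip{\psi_i}{\phi_j}}{n}=\mathbf 1\{i=j\}+o(1)
\]
for $\ell\le R+1$ and $j\in[k]$. The constants in $O(\cdot)$ do not depend on $R$ or $\ell$.

Let $\Psi$ and $\Phi$ have columns $\psi_i/\sqrt n$ and $\phi_i/\sqrt n$ for $i\in\mathcal I$, and let $\Gamma=\mathrm{diag}(\Gamma_i)$. Put $e_R=(t^2d)^{R/2}$, which tends to zero as $R$ grows. Since $t^2d<1$, we have $\norm\Psi=O(1)$. By~\eqref{eq:Hpsi}, in operator norm,
\begin{equation}\label{eq:gram}
H\Psi=-\Phi\Gamma+O(e_R),\qquad \Psi^\top H\Psi=-\Gamma+O(e_R).
\end{equation}

\smallskip\noindent\emph{Proof of (i).} For large $R$, the matrix $\Psi^\top H\Psi$ is negative definite. Write any vector as $y=\Psi w+y'$, where $w=(\Psi^\top H\Psi)^{-1}\Psi^\top Hy$. Then $\Psi^\top Hy'=0$. We must have $y'^\top Hy'\ge0$, since otherwise $H$ would be negative definite on a space of dimension $|\mathcal I|+1$. Therefore
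\[
H\succeq H\Psi(\Psi^\top H\Psi)^{-1}\Psi^\top H=-\Phi\Gamma\Phi^\top+O(e_R).
\]
Since $\Gamma_i\le d$ and $\phi_1=\mathbf 1$, claim (i) follows by taking $R$ large in terms of $\xi$.

\smallskip\noindent\emph{Proof of (ii).} By~\eqref{eq:gram}, we can fix $R$, independently of $\xi$, such that $\psi_2^\top H\psi_2\le-\Gamma_2n/2$ w.h.p. Also $\ip{\psi_2}{\mathbf 1}=o(n)$. Let $\bar\psi$ be $\psi_2$ with its entries clipped to $[-M,M]$. By (F1), both $\bar\psi^\top H\bar\psi/n$ and $\ip{\bar\psi}{\mathbf 1}/n$ converge in probability to expectations on the tree. As $M\to\infty$, these expectations tend to their unclipped values by dominated convergence. For a large constant $M$, we thus have $\bar\psi^\top K\bar\psi\le-\Gamma_2n/4$ w.h.p. Take $z=\bar\psi/M$.
\end{proof}

\subsection{The score}
Fix the constants
\[
\alpha=\frac{c_0}2,\qquad \kappa=\frac{\alpha}{4C_1},\qquad \gamma=\frac{\alpha\kappa^2}{128},\qquad \xi=\frac{\gamma\kappa^2}{7}.
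\]
Take $\Delta$ from Lemma~\ref{lem:cap} for this $\xi$, and set $\tau=\xi/(6\Delta)$. Define the compact convex sets
\[
\mathcal X=\{X\succeq0:\ X_{vv}\le1/n\text{ for all }v\},\qquad
\mathcal K=\{(y,X):\ X\in\mathcal X,\ yy^\top\preceq X\}.
\]
On $\mathcal K$ we have $\norm X_F\le\tr X\le1$ and $\sqrt n\,y\in[-1,1]^n$.

For each pair $uv$, let $c_{uv}(X)=t^2(X_{uu}+X_{vv})-2tX_{uv}+2/n$, which lies in $[0,6/n]$. Then
\[
\ip HX=(1-t^2)\tr X+\sum_{e\in E}c_e(X)-2|E|/n .
\]
We replace this edge sum by its degree-capped version, and define
\begin{align*}
U_G(X)&=-(1-t^2)\tr X-\tfrac dn\mathbf 1^\top X\mathbf 1-\Lambda_G(c(X))-\alpha\norm X_F^2,\\
J_G(y,X)&=U_G(X)+\gamma\big(y^\top Xy-\kappa\norm y_2^2\big),\\
W_G(z)&=\frac n{6\Delta}\max\big\{J_G(z/\sqrt n,X):\ (z/\sqrt n,X)\in\mathcal K\big\}.
\end{align*}
By Lemma~\ref{lem:cap} and compactness, $W$ is a score on $Z=[-1,1]^n$. The Frobenius penalty stabilizes the semidefinite program, as in~\cite{chen}. The term with coefficient $\gamma$ keeps $y$ away from zero, and so breaks the symmetry between $y$ and $-y$.

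\begin{lemma}[Near-Maximizers Are Informative]\label{lem:score}
W.h.p., every $z$ with $W_G(z)\ge\max W_G-\tau n$ has $\adv(z,\sigma)\ge\kappa^{3/2}$.
\end{lemma}

\begin{proof}
Assume the events of Lemmas~\ref{lem:cap} and~\ref{lem:cert}. Let $\bar U(X)=-\ip KX-\alpha\norm X_F^2$, and define $\bar J$ from $\bar U$ as $J_G$ is defined from $U_G$. The difference $J_G-\bar J$ takes values in an interval of length $6\xi$. So for $y=z/\sqrt n$, some $(y,X)\in\mathcal K$ has $\bar J(y,X)\ge\max\bar J-7\xi$.

Let $X^*$ maximize $\bar U$ on $\mathcal X$, with value $u^*$. Lemma~\ref{lem:cert}(ii) gives $u^*\ge c_0-\alpha=\alpha$. Lemma~\ref{lem:cert}(i) then gives $\ip P{X^*}\ge\alpha-\xi\ge\alpha/2$. By~\eqref{eq:P}, the top eigenvalue $\lambda$ of $X^*$ is at least $2\kappa$. Let $y^*$ be a top eigenvector of length $\sqrt\lambda$. Then $(y^*,X^*)\in\mathcal K$, so
\[
\max\bar J\ge u^*+\gamma\lambda(\lambda-\kappa)\ge u^*+2\gamma\kappa^2 .
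\]
It follows that $\bar U(X)+\gamma y^\top Xy\ge u^*+\gamma\kappa^2$. Since $\bar U(X)\le u^*$ and $y^\top Xy\le1$,
\[
y^\top Xy\ge\kappa^2,\qquad \bar U(X)\ge u^*-\gamma .
\]
Now $X-yy^\top\in\mathcal X$, and $y^\top Xy\ge\norm y_2^4$. Hence
\begin{align*}
u^*\ge\bar U(X-yy^\top)&=\bar U(X)+y^\top Ky+\alpha\big(2y^\top Xy-\norm y_2^4\big)\\
&\ge u^*-\gamma+y^\top Ky+\alpha\kappa^2 .
\end{align*}
By Lemma~\ref{lem:cert}(i) and~\eqref{eq:P}, we conclude that
\[
C_1\adv(z,\sigma)^2\ge\alpha\kappa^2-\gamma-\xi\ge\alpha\kappa^2/4=C_1\kappa^3 .\qedhere
\]
\end{proof}

Since $\tau\le\kappa^{3/2}/2$, Lemma~\ref{lem:score} together with~\eqref{eq:near} and~\eqref{eq:transfer} gives $\adv(s,\sigma)\ge\rho\kappa^{3/2}/2$ w.h.p. It remains to implement the mechanism.

\subsection{Polynomial-time sampling}
The density $\nu_G$ need not be log-concave. We show that on every graph the failure of concavity is confined to a constant number of directions, which can be enumerated. A similar decomposition is used for low-rank Ising models in~\cite{klr}.

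\begin{lemma}[Decomposition into Concave Pieces]\label{lem:pieces}
For every graph $G$, one can construct in polynomial time a family of $n^{O(1/\kappa)}$ functions $F_q$ with
\[
F_G-\epsilon/12\le\max_qF_q\le F_G .
\]
Each $F_q$ satisfies the assumptions of (F4) and can be evaluated by convex programming.
\end{lemma}

\begin{proof}
With $\theta=\epsilon n/(12\Delta)$, we have
\[
F_G(x)=\max_{(y,X)\in\mathcal K}\big[\theta J_G(y,X)-V(x-\beta\sqrt n\,y)\big].
\]
By~\eqref{eq:lip}, every maximizer satisfies $\max J_G-J_G(y,X)\le2T\beta n/\theta\le\gamma$. Let $X_G$ maximize $U_G$ on $\mathcal X$. We have $\max J_G\ge U_G(X_G)$ and $J_G(y,X)\le U_G(X)+\gamma$. By strong concavity of $U_G$,
\[
\alpha\norm{X-X_G}_F^2\le U_G(X_G)-U_G(X)\le2\gamma,
\]
so $\norm{X-X_G}_F\le\kappa/8$. Compute $X_0\in\mathcal X$ with $\norm{X_0-X_G}_F\le\kappa/8$. For every $x$, the maximum may then be restricted to the convex set
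\[
\mathcal K_0=\{(y,X)\in\mathcal K:\ \norm{X-X_0}_F\le\kappa/4\}.
\]

Let $\Pi$ project onto the eigenvectors of $X_0$ with eigenvalue above $\kappa/4$. Its rank is at most $4/\kappa$, and $X\preceq\Pi+(\kappa/2)I$ on $\mathcal K_0$. We claim that $J_G(y,X)-\gamma\norm{\Pi y}_2^2$ is concave on $\mathcal K_0$. The term $-\Lambda_G(c(X))$ is concave. In a direction $(w,Y)$, the remaining terms have second derivative
\begin{align*}
&-2\alpha\norm Y_F^2+\gamma\big(2w^\top Xw+4y^\top Yw-2\kappa\norm w_2^2-2\norm{\Pi w}_2^2\big)\\
&\qquad\le-2\alpha\norm Y_F^2+4\gamma\norm Y_F\norm w_2-\gamma\kappa\norm w_2^2 .
\end{align*}
This is nonpositive because $\gamma\le\alpha\kappa/2$, which proves the claim.

Let $q$ range over a grid of size $n^{O(1/\kappa)}$ that forms an $n^{-1/2}$-net of the unit ball in the range of $\Pi$. Put
\[
F_q(x)=\max_{(y,X)\in\mathcal K_0}\big[\theta J_G(y,X)-\theta\gamma\norm{\Pi y-q}_2^2-V(x-\beta\sqrt n\,y)\big].
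\]
The bracket is jointly concave in $(x,y,X)$. So $F_q$ is concave, and evaluating it is a convex program. It is $T\sqrt n$-Lipschitz. By~\eqref{eq:lip}, $F_q(x)\le F_q(0)+2T\beta n-V(x)$, and $V(x)\ge\norm x_2-nT^2/2$. Finally $F_q\le F_G$, and the grid point nearest to $\Pi y$ loses at most $\theta\gamma/n\le\epsilon/12$.
\end{proof}

We now sample as follows. Estimate each integral $\int e^{F_q}$ within a factor $e^{\pm\epsilon/12}$. Choose $q$ with probability proportional to its estimate, and draw $x$ with density proportional to $e^{F_q}$. Accept $x$ with probability
\[
\max_{q'}e^{F_{q'}(x)}\Big/\sum_{q'}e^{F_{q'}(x)},
\]
and otherwise draw $q$ and $x$ again. If the estimates are valid and the draws are exact, the density of the accepted point is within a factor $e^{\pm\epsilon/6}$ of the density proportional to $\exp(\max_qF_q)$. It is therefore within a factor $e^{\pm\epsilon/4}$ of $\nu_G$.

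Each trial is accepted with probability at least $n^{-O(1/\kappa)}$. We stop after polynomially many trials and return an arbitrary labeling if all are rejected. The convex programs can be solved to accuracy $2^{-\mathrm{poly}(n)}$ by the ellipsoid method. By (F4), in polynomial time we can make all sampling errors, numerical errors and failure events contribute at most $\zeta=\epsilon4^{-n}/8$ in total variation.

Let $p_G$ be the output law of Algorithm~\ref{alg}, and let $\tilde p_G$ be that of the implementation. For every $s$,
\[
e^{-\epsilon/4}p_G(s)-\zeta\le\tilde p_G(s)\le e^{\epsilon/4}p_G(s)+\zeta .
\]
Finally, with probability $2^{-n}$, replace the output by uniformly random signs. The resulting law is pointwise within a factor $e^{\pm\epsilon/4}$ of $(1-2^{-n})p_G(s)+4^{-n}$, which is an $\epsilon$-node-private law. So the implementation is $(3\epsilon/2)$-node-private, and its failure probability is still $o(1)$. Running it with budget $2\epsilon/3$ proves Theorem~\ref{thm:ks}. \qed

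\section{Proof of Theorem~\ref{thm:it}}

We run the given estimator on an edge subsample and check its answer on the remaining edges. This shows that some labeling is informative with overwhelming posterior probability. Validation on held-out edges is also used in~\cite{dhss}, to reduce testing to recovery.

\begin{lemma}[Reliability from Subsampling]\label{lem:sub}
Under the assumptions of Theorem~\ref{thm:it}, there are constants $c_1>0$ and $\lambda\in(0,1/3]$ with the following property. For $z\in\{\pm1\}^n$, let $\err_G(z)=\Prob(\adv(z,\sigma)<c_1\mid G)$. Then $\min_z\err_G(z)\le e^{-3\lambda n}$ w.h.p.
\end{lemma}

\begin{proof}
Let $\eta=(1-p)/2$. Assign each edge of $G$ independently to $G_1$, $G_2$ or $G_3$, with probabilities $p$, $\eta$ and $\eta$. Then $(\sigma,G_1)$ follows $\SBM(\pi,pQ)$. Let $\hat z$ be the output of the given estimator on $G_1$. Let $z^\circ$ be $\hat z$ with its average entry subtracted, and put $m_a=\frac1n\sum_{v:\sigma_v=a}z_v^\circ$. If $\hat\pi$ is the vector of empirical label frequencies, then
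\begin{equation}\label{eq:m}
\big|\,\norm m_\infty-\adv(\hat z,\sigma)\big|\le\norm{\hat\pi-\pi}_\infty .
\end{equation}
Set $y_u=z_w^\circ/2$ if $u$ has exactly one neighbor $w$ in $G_2$, and $y_u=0$ otherwise. Define
\[
S=\sum_{uv\in E(G_3)}(y_uz_v^\circ+y_vz_u^\circ),\qquad M=\eta\sum_uy_u(Qm)_{\sigma_u}.
\]

Condition on $(\sigma,G_1,\hat z)$. Each pair outside $G_1$ lies in $G_2$ independently, with probability $\eta Q_{\sigma_u\sigma_v}/n+O(n^{-2})$. W.h.p.\ the maximum degree of $G_1$ is at most $\sqrt n$ and $\hat\pi=\pi+o(1)$. In that case, uniformly in $u$,
\[
\E y_u=\frac\eta2\,e^{-\eta d_{\sigma_u}}(Qm)_{\sigma_u}+o(1),
\qquad\text{so}\qquad
\E M=\frac{\eta^2n}2\sum_a\pi_ae^{-\eta d_a}(Qm)_a^2+o(n).
\]
Changing one pair of $G_2$ changes at most two entries of $y$. The Efron--Stein inequality thus gives $\mathrm{Var}\,M=O(n)$. By weak recovery and~\eqref{eq:m}, $\norm m_\infty$ is bounded below by a positive constant w.h.p. Since $Q$ is invertible, $M\ge3c_2n$ w.h.p.\ for some constant $c_2>0$.

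Next condition also on $G_2$. Let $Q_{\max}$ be the largest entry of $Q$, and suppose that $G_1\cup G_2$ has at most $Q_{\max}n$ edges, which holds w.h.p. Then $S$ is a sum of independent bounded terms, with mean $M+O(1)$ and variance $O(n)$. By Bernstein's inequality, $|S-M|<c_2n$ except with probability $e^{-\Omega(n)}$.

Let $\mathcal T$ be the event that $S\ge2c_2n$ and $G_1\cup G_2$ has at most $Q_{\max}n$ edges. We have shown that $\mathcal T$ holds w.h.p. Put $c_1=c_2/(2kQ_{\max})$. If $\adv(\hat z,\sigma)<c_1$ and $\norm{\hat\pi-\pi}_\infty\le c_1$, then $|M|\le c_2n$ by~\eqref{eq:m}. The bound on $\hat\pi$ fails with probability $e^{-\Omega(n)}$. Hence, for some $\lambda\in(0,1/3]$ and all large $n$,
\[
\Prob\big(\mathcal T\text{ and }\adv(\hat z,\sigma)<c_1\big)\le e^{-4\lambda n}.
\]
Both $\mathcal T$ and $\hat z$ are determined by $G$ and independent randomness. The left side therefore equals $\E[\mathbf 1_{\mathcal T}\,\err_G(\hat z)]$. Markov's inequality finishes the proof.
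\end{proof}

We turn the posterior into a score. Let $Q_{\min}$ be the smallest entry of $Q$. The posterior probability of a labeling $\omega\in[k]^n$ is proportional to $w_0(\omega)\exp\big(\sum_{e\in E}c_e(\omega)\big)$, where
\[
w_0(\omega)=\prod_v\pi_{\omega_v}\prod_{u<v}\Big(1-\frac{Q_{\omega_u\omega_v}}n\Big),\qquad
c_{uv}(\omega)=\log\frac{Q_{\omega_u\omega_v}}{Q_{\min}(1-Q_{\omega_u\omega_v}/n)} .
\]
For $n\ge2Q_{\max}$, the costs lie in $[0,C_2]$ with $C_2=\log(2Q_{\max}/Q_{\min})$. Apply Lemma~\ref{lem:cap} with $\xi=\lambda/(2C_2)$ to choose $\Delta$. Consider the law on labelings proportional to $w_0(\omega)\exp\big(\Lambda_G(c(\omega))\big)$. It changes by a factor of at most $e^{2C_2\Delta}$ between node neighbors. W.h.p.\ it is pointwise within a factor $e^{\pm\lambda n/2}$ of the posterior.

Let $\widetilde\err_G(z)$ be the probability of $\{\omega:\adv(z,\omega)<c_1\}$ under this law. Then
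\[
W_G(z)=\frac{\min\{-\log\widetilde\err_G(z),\ n\}}{2C_2\Delta}
\]
is a score on $Z=\{\pm1\}^n$. Run Algorithm~\ref{alg} with $\tau=\min\{\lambda/(2C_2\Delta),\,c_1/2\}$.

By Lemma~\ref{lem:sub}, $2C_2\Delta\max W_G\ge5\lambda n/2$ w.h.p. By~\eqref{eq:near}, we then have $\widetilde\err_G(z(x))\le e^{-3\lambda n/2}$, and so $\err_G(z(x))\le e^{-\lambda n}$ w.h.p. Given $G$, the point $z(x)$ is independent of $\sigma$. Thus $\adv(z(x),\sigma)\ge c_1$ w.h.p., and~\eqref{eq:transfer} gives $\adv(s,\sigma)\ge\rho c_1/2$ w.h.p. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Fix $a$, write $f=f_a$, and let $f(v)$ denote its entries. Put $m=\ip sf/n$, and define
\[
Y_v(s)=s_vf(v)\cdot\frac1n\sum_{u\ne v}s_uf(u).
\]
Then $|Y_v(s)|\le\min\{1,|m|+1/n\}$, and
\[
\E m^2\le\frac1n+\frac1n\sum_v\E Y_v(s).
\]
Let $s'$ be the output on $G-v$. The label $\sigma_v$ is independent of $s'$ and the other labels jointly, and $\E f(v)=0$. Hence $\E Y_v(s')=0$.

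Condition on $(G,\sigma)$, and let $j=\deg(v)$. By group privacy, the laws of $s$ and $s'$ satisfy the privacy inequality in both directions, with parameters $(j\epsilon,\,je^j\delta)$. Apply it to the positive and negative parts of $Y_v$. This gives, conditionally,
\[
\E Y_v(s)-\E Y_v(s')\le(e^{j\epsilon}-1)\,\E|Y_v(s)|+2je^j\delta .
\]
For $\epsilon\le1$ we have $e^{j\epsilon}-1\le\epsilon e^j$, and $\E e^{2\deg(v)}$ is bounded by a constant. Removing the conditioning and using the Cauchy--Schwarz inequality, we obtain
\[
\E m^2\le C'\big(\epsilon\sqrt{\E m^2}+\delta+1/n\big)
\]
for a constant $C'$. So $\E m^2=O(\epsilon^2+\delta+1/n)$. Summing over $a$ proves the theorem. \qed

\section{Conclusion}

In sparse block models, pure node privacy with any positive budget leaves the weak-recovery threshold unchanged, and the KS threshold remains attainable in polynomial time. The cost of privacy lies in the advantage over guessing, whose optimal order is $\epsilon$ for small $\epsilon$. Our constants and the exponent of the running time depend on the model, and we have not optimized them. The leading constant of the optimal advantage, and the existence of a near-linear-time private algorithm near the threshold, remain open.

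\end{document}
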